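# The Largest Residual of Concave Nonparametric Least Squares: Divergence and Repair of the C²NLS Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrected concave nonparametric least squares (C²NLS) estimates a production frontier by raising a monotone concave regression by its largest residual. Kuosmanen and Johnson (2010) state that this method is consistent. We show that it is not, and we determine how the shift behaves. We assume that the $m$ inputs have a density bounded above and away from zero on a box. Inefficiency is i.i.d., independent of the inputs, nonconstant and sub-Gaussian, with zero in its support. For $m\ge3$, the shift diverges at the exact order $(\log\log n)^{(m-1)/3}$ in the sample size $n$. For $m=2$, it diverges at the order $(\log\log n)^{1/2+o(1)}$. Both rates hold even when inefficiency is bounded. For $m=1$, the shift is bounded in probability but inconsistent. We then restrict the maximum to firms that use at least as much of every input as $\kappa_n=o(n)$ sample firms. For $m\ge2$, this restores consistency if and only if $\kappa_n/\log\log n\to\infty$.

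*Subject classifications:* frontier estimation; nonparametric estimation; shape-constrained regression.

## 1. Introduction

A classic way to estimate a production frontier is to fit a regression and raise it until it envelops the data. For linear regression, this is corrected ordinary least squares (Greene 1980). Kuosmanen and Johnson (2010), henceforth KJ, replaced the linear fit by concave nonparametric least squares (CNLS) and offered the resulting C²NLS method as an alternative to data envelopment analysis (DEA). Their Theorem 4.1 and its corollary assert that the C²NLS efficiency estimates are consistent and asymptotically unbiased.

The level of all these estimates is set by one number, the largest CNLS residual. This paper asks what that number does as the sample grows.

Existing results do not answer the question. CNLS is uniformly consistent on compact subsets of the interior of the input domain (Hanson and Pledger 1976, Seijo and Sen 2011, Lim and Glynn 2012), but the largest residual may occur outside any such subset. Integrated risk bounds (e.g., Cheng and Zhang 2026) do not control individual residuals.

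The closest work concerns the boundary. With one regressor, the convex least-squares fit is inconsistent at an endpoint (Ghosal and Sen 2017), although it is bounded in probability (Han and Wellner 2018). Liao et al. (2024) prove inconsistency at a corner of the cube with several regressors. These inconsistency results concern extrapolated values. Residuals involve only observed firms, where each fitted value is tied to an observation by the least-squares criterion.

Under the assumptions of §2.1, which include the additive simulation designs of KJ, we show that the largest residual diverges as soon as there are two inputs. Thus, Theorem 4.1 of KJ and its corollary are false. With three or more inputs, we find the exact order of divergence, which is the same for every admissible frontier and inefficiency distribution. We also find exactly how much trimming by input dominance is needed to restore consistency.

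Our proofs use local perturbations of the fit, a technique of Dümbgen et al. (2004) developed further by Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026). The division of the boundary into nearly independent regions follows the theory of random polytopes (e.g., Bárány and Reitzner 2010).

The model is introduced in §2. Section 3 presents the divergence theorem, and §4 the repair. Section 5 revisits the published Monte Carlo evidence, and §6 concludes. All proofs are in the appendix.

## 2. The Production Model

### 2.1. Assumptions

We observe $n$ independent firms with input vectors $x_i\in\mathbb R^m_+$ and outputs

$$y_i=f(x_i)-u_i,\qquad i=1,\dots,n.\tag{1}$$

The number of inputs $m$ is fixed. We maintain three assumptions.

**(A1)** The inputs have a common density, supported on a compact box in $(0,\infty)^m$, that is bounded above and away from zero on that box.

**(A2)** The frontier $f$ is nondecreasing and concave on $\mathbb R^m_+$.

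**(A3)** The inefficiencies $u_i\ge0$ are identically distributed, independent of the inputs, and nonconstant. Their support contains zero, and $E\exp(\theta u_i^2)<\infty$ for some $\theta>0$.

Assumption (A3) admits half-normal, truncated normal and bounded inefficiency. We write $\mu=Eu_i$.

### 2.2. CNLS and Its Correction

CNLS solves the quadratic program (Kuosmanen 2008)

$$\min_{\alpha,\beta}\Big\{\sum_i(y_i-\alpha_i-\beta_i'x_i)^2\ \Big|\ \alpha_i+\beta_i'x_i\le\alpha_l+\beta_l'x_i,\ \ \beta_i\ge0\quad\forall i,l\Big\}.\tag{2}$$

The fitted function is $\hat g(x)=\min_i(\alpha_i+\beta_i'x)$. The residuals $r_i=y_i-\hat g(x_i)$ are unique, and our results hold for any choice of optimal coefficients. C²NLS sets

$$S_n=\max_ir_i,\qquad \hat\varepsilon_i=r_i-S_n,$$

and uses $\hat\varepsilon_i$ to estimate $\varepsilon_i=-u_i$.

Let $g=f-\mu$ be the regression function and $e=\hat g-g$ the first-stage error. Then

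$$\hat\varepsilon_i-\varepsilon_i=(\mu-S_n)-e(x_i).\tag{3}$$

For each fixed $i$, the last term tends to zero in probability. Hence C²NLS is consistent precisely when $S_n\to\mu$.

## 3. Divergence of C²NLS

**THEOREM 3.1.** *Assume* (A1)–(A3), *and put $s=\log\log n$. There are constants $c,C>0$ such that the following hold.*

*(a) If $m\ge3$, then with probability tending to one,*
$$c\,s^{(m-1)/3}\le S_n\le C\,s^{(m-1)/3}.$$

*(b) If $m=2$, then with probability tending to one,*
$$c\sqrt{s/\log s}\le S_n\le C\sqrt s\,\log s.$$

*(c) If $m=1$, then $S_n$ is bounded in probability but does not converge to $\mu$ in probability.*

**COROLLARY TO THEOREM 3.1.** *Under* (A1)–(A3), *C²NLS is inconsistent for every $m$. If $m\ge2$, then for every fixed firm $i$, $\hat\varepsilon_i\to-\infty$ in probability and $E\hat\varepsilon_i\to-\infty$.*

The divergence is not caused by outliers. Suppose that inefficiency is uniform on $[0,1]$, so that every firm is within one unit of the frontier. With two or more inputs, C²NLS will nevertheless report that a typical firm falls short by an arbitrarily large amount.

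An informal calculation explains the exponent. Some firm $o$ has inputs unusually close to the lower corner of the box. From its position, of order $s^{m-1}$ facets of the input hull of the other firms are visible. Suppose that its fitted value is too low by $t$.

A poorly performing firm within relative distance $1/t$ of one of these facets then acts as a lever. Lowering the fit at $o$ by one unit allows the fit at that firm to fall by about $1/t$. A fraction of order $1/t$ of the facets carry such a firm, so the total downward force is of order $s^{m-1}/t^2$. The only resistance is the residual of $o$, which is about $t$. Balance gives $t^3\approx s^{m-1}$. With two inputs, rare concentrations of levers exceed this typical force and produce the exponent $1/2$.

The theorem concerns the level of the estimates. Efficiency rankings do not depend on the shift, and KJ's least-squares representation of DEA is unaffected.

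## 4. Trimmed C²NLS

Define the *dominance count* of firm $i$ by

$$D_i=\#\{l:x_l\le x_i\},$$

where the inequality is coordinatewise. Given a threshold $\kappa$, the trimmed method has two stages.

*Stage 1:* Solve (2) using all firms.

*Stage 2:* Compute $S_n(\kappa)=\max\{r_i:D_i\ge\kappa\}$, and estimate $\varepsilon_i$ by $r_i-S_n(\kappa)$.

The choice $\kappa=1$ gives C²NLS. The counts do not depend on outputs or on units of measurement.

**THEOREM 4.1.** *Assume* (A1)–(A3), *and let $\kappa_n=o(n)$. Then $S_n(\kappa_n)\to\mu$ in probability if and only if*

$$\kappa_n\to\infty\quad(m=1),\qquad\qquad \kappa_n/\log\log n\to\infty\quad(m\ge2).$$

*In that case, the efficiency estimate of every fixed firm is consistent. Moreover, both $|e(x_i)|$ and the error of the efficiency estimate tend to zero in probability, uniformly over the firms with $D_i\ge\kappa_n$.*

For example, $\kappa_n=\lceil\log n\rceil$ is valid in every dimension. A trimmed firm may lie above the shifted frontier, in which case its efficiency estimate can be capped at zero.

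The theorem also extends the known consistency of CNLS. Uniform consistency holds beyond fixed interior sets, at all firms whose dominance counts exceed any threshold that grows faster than $\log\log n$.

## 5. The Monte Carlo Evidence Revisited

CNLS residuals sum to zero. The bias statistic that KJ report for C²NLS is therefore a Monte Carlo estimate of $ES_n-\mu$. Table 1 reproduces their values for the additive model, which satisfies (A1)–(A3).

**Table 1.** Bias of C²NLS, from Table 3 of KJ.

| Scenario | Inputs | $n=50$ | $n=100$ | $n=150$ |
|---|---|---|---|---|
| A | 1 | 0.015 | 0.034 | 0.032 |
| B | 1 | 0.028 | 0.043 | 0.038 |
| C | 2 | 0.003 | 0.039 | 0.049 |
| D | 3 | −0.024 | 0.023 | 0.049 |
| E | 2 | 0.018 | 0.044 | 0.046 |
| F | 3 | −0.015 | 0.038 | 0.043 |

The bias rises with $n$ in all four scenarios with several inputs. This agrees in direction with Theorem 3.1, but samples of this size cannot test an iterated-logarithm rate. Our theorems are asymptotic and do not contradict the good small-sample performance that KJ observed.

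## 6. Conclusions

Under (A1)–(A3), the largest CNLS residual does not estimate mean inefficiency. With several inputs, it diverges because of the geometry of the smallest firms, even when inefficiency is bounded. Excluding firms with small dominance counts repairs the estimator, and $\log\log n$ is the critical threshold for $m\ge2$.

We have not removed the factors of $\log\log\log n$ between the two bounds for $m=2$. Heavier tails, curved input domains, and the choice of $\kappa$ in finite samples also remain open.

## Appendix. Proofs

### A.1. Preliminaries

Problem (2) is equivariant under increasing affine changes of each input and of the output. We may thus take the box to be $[0,1]^m$ and write

$$y_i=g(x_i)+\xi_i,\qquad \xi_i=\mu-u_i,\qquad g(0)=0,\qquad 0\le g\le1.$$

The function $g$ is Lipschitz, because the original box lies in the interior of the domain of $f$. Concavity gives $g(\lambda x)\ge g(x)-(1-\lambda)$ for $\lambda\in[0,1]$.

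Write $x(k)$ for coordinate $k$ of $x$, $\mathbf 1_k$ for the $k$th unit vector, and $\mathbf 1$ for the vector of ones. All boxes are intersected with the cube. Put

$$T_i(x)=\alpha_i+\beta_i'x,\qquad \hat g_i=\hat g(x_i),\qquad e_i=e(x_i),\qquad \zeta_i=2+|\xi_i|,$$

$$N(x)=n\prod_kx(k),\qquad W(x)=\sum_{x_i\le x}\zeta_i^2.$$

Thus $r_i=\xi_i-e_i$. The input density is at least $p_0>0$. Constants $c,C$ may change from line to line, but never depend on $n$ or on the level $t$ used below. We take $n$ large, and "whp" means with probability tending to one.

For every nondecreasing concave $G$, the first-order condition for (2) is

$$\sum_ir_i\,\big(G(x_i)-\hat g_i\big)\le0.\tag{4}$$

**Deep firms.** A point or firm is *deep* if $N(x)<s^{-4m}$, and *shallow* otherwise. Direct integration gives

$$E\,\#\{i:N(x_i)\le\lambda\}\le C\lambda e^{(m-1)s}\qquad(\lambda\ge e^{-ms}),\tag{5}$$

$$n\int_{x\le q,\ x\text{ deep}}N(x)^{-1/2}dx\le s^{-m}n\int_{x\le q}N(x)^{-3/4}dx=4^ms^{-m}N(q)^{1/4}.\tag{6}$$

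**Poisson approximation.** By (5) and the inequality of Le Cam (1960), the firms with $N(x_i)\le\log n$ can be coupled to coincide whp with a marked Poisson process, whose intensity is $n$ times the law of $(x_i,\xi_i)$. We use that process whenever only these firms are involved. Its deep and shallow parts are independent.

We use the Mecke formula (Last and Penrose 2017): a Poisson process $\mathcal P$ with intensity $\nu$ satisfies
$$E\sum_{z\in\mathcal P}F(z,\mathcal P)=\int EF(z,\mathcal P\cup\{z\})\,\nu(dz),\qquad F\ge0.$$
Under either sampling model,

$$E\exp\sum_i\psi(x_i,\xi_i)\le\exp\big\{nE(e^{\psi(x_1,\xi_1)}-1)\big\}.\tag{7}$$

**Dyadic vectors.** A vector in the cube is *dyadic* if its coordinates are powers of two. A *level* consists of the dyadic vectors with one value of $N$.

For dyadic $q$ with $N(q)\le s^2$, its *neighborhood* consists of the shallow points $x\le s^5q$. These points satisfy $x\ge s^{-9m}q$. Hence two such vectors have disjoint neighborhoods if they are *separated*, meaning that their ratio in some coordinate exceeds $s^{14m}$. Each dyadic vector is separated from all but $C(\log s)^m$ others. Reducing exponents modulo $\lceil C\log s\rceil$ divides the dyadic vectors into $C(\log s)^m$ classes of mutually separated vectors.

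If $m\ge2$, each level with $e^{-s}\le N\le s^2$ contains a *row*. By this we mean a set of at least $e^s/(4s^2)$ vectors, with all coordinates at most $n^{-1/(2m)}$, whose first coordinates differ pairwise by factors of at least $2^{s^2}$.

**LEMMA A.1.** *Almost surely, for each firm $o$ there are weights $\varphi_i\in[0,1]$, $i\ne o$, with*
$$r_o\le\sum_{i\ne o:\ r_i<0}\varphi_i|r_i|.$$
*Whenever $\varphi_i>0$,*
$$x_i=\varphi_ix_o+\sum_l\lambda_lx_l+\sum_k\nu_k\mathbf 1_k,\qquad \hat g_i=\varphi_i\hat g_o+\sum_l\lambda_l\hat g_l,$$
*where the coefficients are positive and $\varphi_i+\sum_l\lambda_l=1$. The firms $l\notin\{o,i\}$ and the directions $k$ number $m$ in total; we call them a basis. The plane $T_i$ agrees with $\hat g$ at $x_o$ and at each $x_l$. Finally, $\varphi_i=\Lambda(x_i)$, where $\Lambda$ is an affine function determined by $x_o$ and the basis, with $\Lambda(x_o)=1$.*

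*Proof.* Consider the DEA frontier of the data $(x_l,\hat g_l+\epsilon1\{l=o\})$. Its value at $x_i$ is

$$\max\Big\{\sum_l\lambda_l\big(\hat g_l+\epsilon1\{l=o\}\big):\ \sum_l\lambda_lx_l+\nu=x_i,\ \sum_l\lambda_l=1,\ \lambda,\nu\ge0\Big\}.$$

Along a sequence $\epsilon\downarrow0$, one vertex is optimal for each $i$. It is then also optimal at $\epsilon=0$, where the value is $\hat g_i$. Let $\varphi_i$ be its coordinate $\lambda_o$. The frontier value is $\hat g_i+\epsilon\varphi_i$, with $\varphi_o=1$. The frontier values are feasible in (2), so (4) gives $\sum_ir_i\varphi_i\le0$.

The columns $(1,x_l)$ and $(0,\mathbf 1_k)$ used by a vertex are linearly independent. If $i\ne o$ and $\varphi_i>0$, they therefore exclude $(1,x_i)$. Almost surely there are $m+1$ of them, because $x_i$ has a density. Let $\Lambda(x)$ be the coefficient of $(1,x_o)$ in the expansion of $(1,x)$ in these columns. The assertion about $T_i$ follows from $T_i\ge\hat g$, $\beta_i\ge0$ and $T_i(x_i)=\hat g_i$. ∎

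A set $U$ is an *upper set* if $x\in U$ and $x'\ge x$ imply $x'\in U$. For a box $Q=[0,q]$, define

$$\Delta^\pm(Q)=\sup_{U,U'\text{ upper}}\ \pm\!\!\sum_{x_i\in Q\cap U\setminus U'}\!\!\xi_i.$$

**LEMMA A.2.** *If $N(q)\le\bar N$ and $0<\vartheta\le1$, then*
$$P\big(\Delta^\pm(Q)>C\vartheta\bar N\big)\le\exp(C\vartheta^{-m}-\vartheta^2\bar N).$$
*The same holds if only shallow firms are counted.*

*Proof.* Divide $Q$ into $K^m$ equal cells, with $K=\lceil1/\vartheta\rceil$. An upper set cuts at most one cell on each diagonal, hence at most $mK^{m-1}$ cells. Each signed sum is therefore bounded by
$$\pm\sum_{x_i\in A}\xi_i+\sum_{x_i\in A'}|\xi_i|,$$
where $A$ and $A'$ are disjoint unions of cells and $A'$ has at most $2mK^{m-1}$ cells. By (7), this variable has moment generating function at most $\exp(C\vartheta^2\bar N)$ at $\vartheta$. Apply Markov's inequality and sum over the at most $3^{K^m}$ pairs $(A,A')$. ∎

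**LEMMA A.3.** *Whp, $\max_ie_i\le\delta:=Cn^{-1/(m+3)^2}$.*

*Proof.* Take $\vartheta=n^{-1/(m+3)}$. Whp, $\Delta^\pm([0,1]^m)\le C\vartheta n$ and $2\max_i|\xi_i|\le\log n-1$.

Condition (4) with $G=g$ gives $\sum e_i^2\le\sum\xi_ie_i$. Let $\bar g$ be $\hat g$ clipped to $[-\log n,\log n]$. At a clipped firm, $|e_i|\ge2|\xi_i|$ and $|\hat g_i-\bar g(x_i)|\le|e_i|$. Hence
$$\sum\xi_i(\hat g_i-\bar g(x_i))\le\tfrac12\sum e_i^2.$$
Integration over level sets gives $\sum\xi_i(\bar g-g)(x_i)\le C\vartheta n\log n$. Therefore $\sum e_i^2\le C\vartheta n\log n$.

Divide the cube into cells of side $\rho=1/\lceil\vartheta^{-1/(m+3)}\rceil$. Whp each cell has at least $cn\rho^m$ firms, so it has one with $e_i^2\le C\rho^3\log n\le\rho^2$. Monotonicity gives $\hat g(x)\le g(x)+C\rho$ for $x\le(1-2\rho)\mathbf 1$, and also $\hat g(\mathbf 1/2)\ge-1$.

For $x=(1-4\rho)x_i+2\rho\mathbf 1$, concavity now yields
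$$(1-4\rho)\hat g_i-4\rho\le\hat g(x)\le g(x_i)+C\rho.$$
Thus $e_i\le C\rho$. ∎

### A.2. A Local Certificate of Accuracy

We construct a local event that prevents $e(x)$ from being very negative. Fix $\eta\in(0,1]$; constants may depend on $\eta$. Put
$$h_j=\frac{\eta}{16m(j+1)^2},\qquad j\ge0.$$

At step $j$, a point $x$ has one *successor* for each $k$ with $3x(k)\le1$. This successor is obtained by multiplying coordinate $k$ by 3 and every other coordinate by $1-2h_j$. Applying steps $0,\dots,j-1$ gives at most $m^j$ *descendants of generation $j$*, with $x$ itself as generation zero. Each such descendant $x'$ satisfies $x'\le3^jx$ and $N(x')\ge2^jN(x)$.

Let $h=h_j$ and $M=C_0/h$, with $C_0$ a large constant. Put $B=[(1-h)x,x]$ and $Q=[0,9x/h]$, and write $z_-=\max(-z,0)$. Counting only shallow firms, define

$$Z_j(x)=h^2\,\#\{i:x_i\in B\}-(M+3)\Delta^-(Q)-\sum_{x_i\in Q}(\xi_i+M-1)_-,$$

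$$b_j(x)=p_0h^{m+2}N(x)/8.$$

Call $x$ *certified* if $N(x)\ge1$ and $Z_j(x')\ge b_j(x')$ for all descendants $x'$ of generations $j\le J:=\lceil2\log_2s\rceil$. Call it *strongly certified* if the same holds with $2b_j$ in place of $b_j$.

**LEMMA A.4.**

*(a) If $N(x)\ge1$, the probability that $Z_j(x')<2b_j(x')$ for some descendant of generation $j$ is at most $C\exp(-c2^{3j/4}N(x))$. Consequently, any $x$ fails to be strongly certified with probability at most $Ce^{-cN(x)}$.*

*(b) Both certification events are increasing in each $\xi_i$, and involve only shallow firms below $s^4x$.*

*(c) A strongly certified point remains certified after the addition of one firm with $\zeta\le cN(x)$.*

*Proof.* Consider one point with $N\ge1$ at step $j$. All points of $B$ are shallow. The first term of $Z_j$ is therefore at least $4b_j$, except with probability $e^{-ch^mN}$.

Apply Lemma A.2 with $\bar N=(9/h)^mN$ and $\vartheta=ch^{2m+3}$. The second term is at most $b_j$, except with probability $\exp(Ch^{-C}-ch^CN)$.

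By (7), the third term has exponential moment at most $\exp(Ch^{-m}Ne^{-M})$, which is at most $e^{b_j/2}$ for large $C_0$. It thus exceeds $b_j$ with probability at most $e^{-b_j/2}$. Summing over descendants bounds the probability in (a) by
$$3m^j\exp\{C(j+1)^C-c(j+1)^{-C}2^jN(x)\},$$
which proves (a).

Part (b) follows from the definition and $9\cdot3^J/h_J\le s^4$. For (c), an added firm lowers $Z_j$ by at most $(M+4)\zeta$, while $b_j(x')/(M+4)\ge ch_j^{m+3}2^jN(x)\ge cN(x)$. ∎

A *grid point* has coordinates that are powers of $2^{-1/\lceil1/\eta\rceil}$. All dyadic vectors are grid points. At most $Ce^{ms}$ grid points have $N\ge1$.

**LEMMA A.5.** *Whp, the following hold simultaneously.*

*(i) Every firm has $e_i\le\delta$ and $N(x_i)\ge e^{-ms}$.*

*(ii) $W(x)\le C(N(x)+s)$ for every $x$.*

*(iii) $e(x)>-\eta$ at every certified grid point.*

*(iv) $e(x)>-2\eta$ whenever $N(x)\ge Cs$.*

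*Proof.* Part (i) is Lemma A.3 and (5). For (ii), apply (7) to a small multiple of $W$, take a union bound over dyadic vectors with $N\ge1$, and round $x$ upward.

For (iii), Lemma A.4(a) and $2^{3J/4}\ge s^{3/2}$ show that whp $Z_j\ge b_j$ for all descendants of generations $j>J$ of all grid points with $N\ge1$. Suppose that a certified grid point has $e\le-\eta$.

*Choosing a point.* Set $\tau_0=\eta$ and $\tau_{j+1}=\tau_j-4h_j$, so that $\tau_j\ge\eta/2$. At step $j$, move to a successor with $e\le-\tau_{j+1}$ if there is one. Since $N$ at least doubles, the process stops at a point $x$ of some generation $j\le\log_2n$.

With $h=h_j$ and $\tau=\tau_j$, we have $e(x)\le-\tau$ and $Z_j(x)\ge b_j(x)$. Every successor $x'$ of $x$ has $e(x')>-\tau+4h$.

*The perturbation.* Put $a=(1-h)x$ and $\ell=g(x)-\tau+h$. Define

$$H=\min_i\{T_i+(\ell-T_i(a))_+\},\qquad \omega(w)=\min\Big\{1,\min_k\frac{w(k)}{a(k)}\Big\},$$

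$$G=\min\{H,\ \hat g+h\omega\}.$$

The function $G$ is nondecreasing and concave. The difference $\phi=G-\hat g$ satisfies $0\le\phi\le h\omega$. On $B$ we have $H\ge\ell\ge\hat g+h$ and $\omega=1$. Hence $\phi=h$ on $B$. Also $e\le-\tau+h\le-h$ on $B$.

*Its support.* We claim that $\phi(x_i)>0$ implies $x_i\in Q$. Indeed, it implies $\gamma:=\ell-T_i(a)>0$. Let $x'$ be the successor in direction $k$. Then
$$\hat g(x')>g(x)-2h-\tau+4h=\ell+h,$$
and so
$$h+\gamma<T_i(x')-T_i(a)\le3\beta_i(k)x(k)-h\beta_i'x.$$
In particular $\beta_i(k)>0$. Since $T_i(x_i)\le2$ and $\ell\ge-1$,
$$\beta_i(k)x_i(k)\le\beta_i'x_i\le3+\gamma+\beta_i'x<\frac9h\,\beta_i(k)x(k).$$
Thus $x_i(k)<9x(k)/h$. If there is no successor in direction $k$, then $x_i(k)\le1<3x(k)$. This proves the claim.

*The contradiction.* We bound $\sum r_i\phi(x_i)$ from below, dividing the firms in $Q$ into three groups.

- For shallow firms with $\hat g_i\ge-M$, we have $-e_i\phi(x_i)\ge h^21_B(x_i)-\delta$. Summed over this group,
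$$\sum\xi_i\phi(x_i)=\int_{-M}^3\sum\xi_i\,1\{\hat g_i\le z<G(x_i)\}\,dz\ge-(M+3)\Delta^-(Q),$$
because each inner sum runs over a difference of upper sets.

- For shallow firms with $\hat g_i<-M$, we have $r_i\ge\xi_i+M$. Hence $r_i\phi(x_i)\ge h^21_B(x_i)-(\xi_i+M-1)_-$.

- For deep firms, $r_i\ge-\zeta_i$ and $\phi(x_i)\le(N(x_i)/N(a))^{1/m}\le2s^{-4}2^{-j/m}$.

Together with (ii), these bounds give
$$\sum_ir_i\phi(x_i)\ge Z_j(x)-(\delta+2s^{-4}2^{-j/m})\,Csh^{-m}N(x).$$
The subtracted term is $o(b_j(x))$, uniformly in $j\le\log_2n$. The sum is therefore positive, contradicting (4). This proves (iii).

For (iv), Lemma A.4(a) shows that whp all grid points with $N\ge Cs$ are certified. Rounding $x$ down to the grid does not raise $\hat g$, lowers $g$ by at most $\eta$, and divides $N$ by at most $2^m$. ∎

The same rounding gives a version for $m=1$. Summing Lemma A.4(a) over the grid shows that, for $K\ge1$,

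$$P\big(e(x)>-2\eta\ \text{ whenever }N(x)\ge2K\big)\ge1-Ce^{-cK}-o(1).\tag{8}$$

### A.3. Upper Bounds in Theorem 3.1

Take $\eta=1$ and work on the event of Lemma A.5. Since $y_i\le1+\mu$, a bound $\min_i\hat g_i>-t$ implies $S_n\le1+\mu+t$.

**One input.** If $\hat g_o\le-6$ and $\varphi_i>0$ in Lemma A.1, then $\alpha_i\le-6$. Hence $\hat g(x_i/2)\le(\alpha_i+\hat g_i)/2\le-2$. On the event in (8), this forces $N(x_i)<4K$. A negative residual satisfies $|r_i|\le2-y_i\le\zeta_i$. Therefore
$$S_n\le7+\mu+\sum_{N(x_i)<4K}\zeta_i,$$
which proves boundedness in probability.

**Several inputs.** Let $t=C_*s^{(m-1)/3}$ if $m\ge3$, and $t=C_*\sqrt s\log s$ if $m=2$, with $C_*$ large. Suppose that $\hat g_o\le-t$ for some firm $o$.

*Step 1: Reduction to a count.* By Lemma A.5, $N(x_o)\le Cs$ and $\zeta_o^2\le Cs$. Thus $r_o\ge t/2$.

Let $\mathcal L$ consist of the firms with $r_i<0$ and $\varphi_i>0$ in Lemma A.1. For these firms, $y_i<\hat g_i\le2-\varphi_it$. Hence $\varphi_i\le\zeta_i/t$ and $|r_i|\le\zeta_i$, which gives

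$$\frac{t^2}2\le\sum_{i\in\mathcal L}\zeta_i^2.\tag{9}$$

For $i\in\mathcal L$, let $q_i$ be the smallest dyadic vector above $x_o$, $x_i$ and the firms in its basis. We have $\alpha_i\le-t$, and $T_i\le2$ at each of these at most $m+2$ firms. Thus $\beta_i'q_i\le2(m+2)(2-\alpha_i)$.

Fix a power of two $\rho\le1/(4m+8)$. Then $e(\rho q_i)\le T_i(\rho q_i)\le1+\alpha_i/2\le-2$. By Lemma A.5,

$$N(q_i)\le Cs,\qquad\text{and }\rho q_i\text{ is not certified.}\tag{10}$$

If $o$ is shallow, there are at most $C(\log s)^m$ possible vectors $q_i$, each with $W(q_i)\le Cs$. The sum in (9) is then at most $Cs(\log s)^m$, a contradiction for large $C_*$.

It remains to treat deep firms $o$ with $N(x_o)\ge e^{-ms}$. Their expected number is at most $Ce^{(m-1)s}$ by (5). By the Mecke formula, we may add such a firm at a fixed position, provided that the bounds below fail with probability $O(e^{-ms})$, uniformly in that position.

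*Step 2: The deep firms.* Let $\mathcal W$ be the set of dyadic $q\ge x_o$ with $s^{-4m}\le N(q)\le s^2$. It has $O(\log s)$ levels, each with at most $Cs^{m-1}$ elements. By (10), every firm in $\mathcal L$ lies below an element of $\mathcal W$.

Let $\mathcal D$ be the set of deep firms below some element of $\mathcal W$. By (6) and (7), for small $\theta>0$,
$$E\exp\sum_{l\in\mathcal D\setminus\{o\}}\Big(\tfrac12\log\frac1{N(x_l)}+\theta\zeta_l^2\Big)\le\exp(Cs^{-1/2}\log s)\le2.$$
Put $d_l=1+\log_2(s^2/N(x_l))$, which is at most $C\log(1/N(x_l))$ for deep firms. Except with probability $O(e^{-ms})$,

$$\sum_{l\in\mathcal D}d_l\le Cs,\qquad\sum_{l\in\mathcal D\setminus\{o\}}\zeta_l^2\le Cs.\tag{11}$$

Condition on deep firms satisfying (11). Let $A_q\ge1$ be the number of deep firms below $q$. Call such a firm *marked* if $x_l(k)>q(k)/2$ for some $k$, and let $A_q'$ count the marked firms.

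In one level of $\mathcal W$, at most $d_l^{m-1}$ vectors lie above $x_l$. At most $d_l^{m-2}$ do so with one coordinate prescribed. Expand the powers below as sums over tuples of firms, and bound the minimum of the $d_l$ in a tuple by their geometric mean. In each level, this gives

$$\sum_qA_q^{m-1}\le\Big(\sum_ld_l\Big)^{m-1}\le Cs^{m-1},\tag{12}$$

$$\sum_qA_q^{m-3}A_q'\le m\Big(\sum_ld_l\Big)^{m-2}\le Cs^{m-2}\qquad(m\ge3).\tag{13}$$

*Step 3: One box.* Set aside the firms $i$ for which $q_i$ is the smallest dyadic vector above $x_o$. They contribute at most $Cs$ to (9).

For any other $i\in\mathcal L$, the basis contains a shallow firm, a direction, or a firm marked for $q_i$. Indeed, if it contains no direction, then $x_i$ is a convex combination of $x_o$ and the basis firms, so one of the basis firms determines a coordinate of $q_i$.

Call a basis below $q$ *admissible* if it contains an element of one of these three kinds. If $n_q$ shallow firms lie below $q$, the number of admissible bases is at most
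$$C(n_q+1)^mA_q^{m-1}(1+A_q').$$

Let $W_q$ be the sum of $\zeta_i^2$ over the shallow firms below $q$. Define $Y_q=W_q$ if both of the following conditions hold, and $Y_q=0$ otherwise:

- $\rho q$ is not certified;
- some shallow firm $i$ below $q$ satisfies $0<\Lambda(x_i)\le\zeta_i/t$ for an admissible basis not containing $i$.

By (10) and (11),

$$\sum_{i\in\mathcal L}\zeta_i^2\le Cs+\sum_{q\in\mathcal W}Y_q.\tag{14}$$

Because $\Lambda(x_o)=1$, the slab $\{0<\Lambda\le\epsilon\}$ occupies at most a fraction $2m\epsilon$ of $[0,q]$. To see this, suppose that $\epsilon\le1/2$ and that the slab meets the box. Then $\Lambda$ changes by at least $1/(2m)$ along some edge, and we integrate in that direction.

Apply the Mecke formula to the firm $i$ in the definition of $Y_q$. Let $I_q$ be the event that $\rho q$ is not strongly certified before this firm is added, and let $\zeta$ be an independent copy of $\zeta_i$. Lemma A.4(c) gives

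$$E(e^{\theta Y_q}-1)\le CN(q)\,m_q\;E\Big[\zeta(n_q+1)^me^{\theta(W_q+\zeta^2)}\big(1_{I_q}+1\{\zeta>cN(q)\}\big)\Big],$$

where $m_q=\min\{1,\ A_q^{m-1}(1+A_q')/t\}$.

Both indicator events have probability at most $Ce^{-cN(q)}$. For small $\theta$, we have $(n_q+1)^m\le C_\theta e^{\theta W_q}$, and (7) gives $Ee^{4\theta W_q}\le e^{C\theta N(q)}$. Fixing $\theta$ small enough and applying the Cauchy–Schwarz inequality, we obtain

$$E(e^{\theta Y_q}-1)\le CN(q)e^{-cN(q)}m_q.$$

*Step 4: Summation.* For $m\ge3$,
$$m_q\le\big(A_q^{m-1}+sA_q^{m-3}A_q'\big)/t.$$
This is immediate if $A_q'=0$ or $A_q^2\le s$. Otherwise $sA_q^{m-3}A_q'\ge s^{(m-1)/2}\ge t$.

The sum of $Ne^{-cN}$ over levels is bounded. Thus (12) and (13) give
$$\sum_{q\in\mathcal W}E(e^{\theta Y_q}-1)\le Cs^{m-1}/t.$$
For $m=2$, the bound $m_q\le1$ gives $Cs$ instead.

Given the deep firms, $Y_q$ depends only on the neighborhood of $q$. Within each of the $C(\log s)^m$ separated classes, the $Y_q$ are therefore independent. Markov's inequality gives, within a class,
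$$\theta\sum Y_q\le\sum E(e^{\theta Y_q}-1)+(m+1)s,$$
except with probability $e^{-(m+1)s}$. Summing over classes and using (9) and (14), we obtain

$$\frac{t^2}{2}\le\begin{cases}Cs^{m-1}/t+Cs(\log s)^m,&m\ge3,\\ Cs(\log s)^2,&m=2.\end{cases}$$

Both inequalities fail when $C_*$ is large. ∎

### A.4. Lower Bounds in Theorem 3.1

Let $m\ge2$. Since $\xi$ is centered and nonconstant, we can choose $\eta\in(0,1]$ and $C_1$ with
$$P(\xi\ge\eta)>0,\qquad P(-C_1\le\xi\le-5\eta)>0.$$
Let $t=c_*s^{(m-1)/3}$ if $m\ge3$, and $t=c_*\sqrt{s/\log s}$ if $m=2$, with $c_*$ small. Let $L'$ be a large power of two, chosen below, and put $L=4L'/\eta$.

*Step 1: Finding a very small firm.* Take a row in the level with $N\in(e^{-s/2}/2,\ e^{-s/2}]$. For a vector $v$ in this row, its *sites* are the dyadic $q\ge4v$ with $N(q)\in[1,2)$. Their number lies between $cs^{m-1}$ and $Cs^{m-1}$. They satisfy $q\le4e^{s/2}v$, and so tend to the origin uniformly.

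Call $v$ *ready* if $(v/2,v]$ contains a firm $o$ with $\xi_o\ge\eta$, and no other deep firm lies below $Lq$ for any site $q$ of $v$.

The first requirement holds independently across the row, with probability of order $e^{-s/2}$. By (6) and the Mecke formula, the probability that it holds while the second fails is $O(e^{-s/2}/s)$. Chebyshev's and Markov's inequalities show that whp at least $e^{s/3}$ vectors are ready. Readiness depends only on the deep firms, on which we now condition.

*Step 2: Active sites.* At a site $q$, measure coordinate $k$ in units of $q(k)$. Let $\tilde q_k$ have coordinate $k$ equal to $L'$ and all other coordinates equal to $1/4$. Call the site *active* if the shallow firms satisfy three conditions.

1. The box $[0,m+2]^m$ contains exactly $m+1$ of them, at points $z_1,\dots,z_m,w$. Each $z_k$ is within a small fixed distance of $\mathbf 1+\mathbf 1_k$. Also $w=(1-\lambda)\bar z$, with $\bar z\in\operatorname{conv}(z_1,\dots,z_m)$ and $\eta/(4t)\le\lambda\le\eta/(2t)$.
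2. The firm at $w$ has $\xi\le-5\eta$, and all other shallow firms in $[0,L]^m$ have $\xi\ge\eta$.
3. Every $\tilde q_k$ is certified.

Let $\Lambda_q$ be the affine function that equals one at the origin and zero at each $z_k$. If the fixed distance in condition 1 is small enough, $\Lambda_q$ is decreasing, and within the orthant it is positive only in $[0,m+2]^m$. Note that $\Lambda_q(w)=\lambda$.

We claim that

$$P(q\text{ is active})\ge c/t.\tag{15}$$

First omit $w$. The required positions of the $z_k$, with no other shallow firm in $[0,m+2]^m$, have probability at least some $c_1>0$ independent of $L'$. By Lemma A.4, we can choose $L'$ so that all $\tilde q_k$ are strongly certified with probability at least $1-c_1/2$, and so that adding a firm with $|\xi|\le C_1$ preserves certification. Choose $K$ so that $[0,L]^m$ contains more than $K$ firms with probability at most $c_1/4$.

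Given the positions, strong certification and the event that all shallow firms in $[0,L]^m$ have $\xi\ge\eta$ are increasing events in independent variables. Such events are positively correlated (Harris 1960). All these requirements therefore hold together with probability at least $(c_1/4)P(\xi\ge\eta)^K$.

The permitted positions for $w$ have intensity at least $c/t$. Add $w$ with $\xi\in[-C_1,-5\eta]$. Condition 2 identifies this firm uniquely, so the Mecke formula gives (15). Activity depends only on the neighborhood of $q$.

*Step 3: Each active site exerts a force.* Work on the event of Lemma A.5, and suppose that $S_n\le t$. Let $v$ be ready, with firm $o$. Then $y_o\ge0$, so $\hat g_o\ge-t$. We show that $r_w\le-\eta$ at each active site of $v$. Note that every firm in $[0,L]^m$ other than $w$ has residual at least $\eta-\delta>0$.

Suppose first that $\hat g(z_l)\le-2\eta$ for some $l$. Apply Lemma A.1 to the firm at $z_l$, whose residual is at least $3\eta$. If $\varphi_i>0$, then $T_i(z_l)\le-2\eta$ and $T_i(x_i)\le2$. Hence
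$$T_i\big((1-\eta/4)z_l+(\eta/4)x_i\big)\le-\eta.$$
If $x_i(k)>L$ for some $k$, the point in this display lies above $\tilde q_k$. Then $e(\tilde q_k)\le-\eta$, contrary to certification. Thus $w$ is the only firm that can contribute to the sum in Lemma A.1, and $r_w\le-3\eta$.

Suppose instead that $\hat g(z_l)>-2\eta$ for all $l$. Since $2x_o\le\bar z$, we have $w\ge(1-2\lambda)\bar z+2\lambda x_o$. Therefore
$$\hat g(w)\ge-2\eta-2\lambda t\ge-3\eta.$$
Since $g(w)\le\eta$ for large $n$, the output at $w$ is at most $-4\eta$. Again $r_w\le-\eta$.

*Step 4: Adding the forces.* Return to the original coordinates. Let $R\ge1$ be the number of active sites of $v$, and put
$$\Psi=\max\{0,\ \Lambda_q:q\text{ an active site of }v\}.$$
This function is convex, nonincreasing, and at most one on the cube. It vanishes at all firms except $o$ and the firms $w$ of the active sites. A firm serves as $w$ for at most $5^m$ sites, because $q/4\le w\le4q$. Condition (4) with $G=\hat g-\Psi$ now gives
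$$t\ge r_o\ge5^{-m}R\,\eta^2/(4t).$$
Thus $S_n\le t$ implies $R\le C_2t^2$ for every ready vector.

If $m\ge3$, choose the first ready vector. By (15), $ER\ge cs^{m-1}/t$. Separated sites are independent, so $\operatorname{Var}R\le C(\log s)^mER$. Whp, $R\ge cs^{m-1}/(2t)$, which exceeds $C_2t^2$ when $c_*$ is small.

If $m=2$, each ready vector has at least $cs/\log s$ mutually separated sites. For small $c_*$, choose $R_0=\lfloor C_2t^2\rfloor+1$ of them. They are all active with probability at least $(c/t)^{R_0}\ge e^{-s/4}$, provided again that $c_*$ is small. These events are independent across the at least $e^{s/3}$ ready vectors, so whp one of them occurs.

In both cases, $S_n>t$ whp. ∎

### A.5. Proof of Theorem 4.1

**Sufficiency.** Fix $\eta\in(0,1]$. If $m\ge2$, then whp $D_i\le W(x_i)\le C(N(x_i)+s)$. Thus $D_i\ge\kappa_n$ implies $N(x_i)/s\to\infty$ uniformly, and Lemma A.5 gives $-2\eta<e_i\le\delta$ for all retained firms.

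If $m=1$, only $O_P(1)$ firms have $N(x_i)\le2K$. We use (8) and let $K\to\infty$ to reach the same conclusion.

Hence $\max_{D_i\ge\kappa_n}|e_i|\to0$ in probability. Since $\xi_i\le\mu$, we have $S_n(\kappa_n)\le\mu+o_P(1)$.

Whp, all firms in $[1/2,1]^m$ are retained, because $\kappa_n=o(n)$. Their smallest inefficiency tends to zero by (A3). Thus $S_n(\kappa_n)\ge\mu-o_P(1)$.

Lemma A.5 also gives $e_i\to0$ in probability for each fixed $i$. The remaining assertions follow from (3), with $S_n(\kappa_n)$ in place of $S_n$.

**Necessity.** Put $\nu_n=s$ if $m\ge2$, and $\nu_n=1$ if $m=1$. Suppose that $\kappa_n\le K\nu_n$ along a subsequence. Let $\eta>0$ be small and $K'$ large.

Consider a dyadic $q$ with $N(q)\in[K'\nu_n,2K'\nu_n)$ and all coordinates at most $n^{-1/(2m)}$. Put $\tilde\xi_i=\xi_i+2\eta$, and let $\tilde\Delta$ be $\Delta^+([0,2q])$ computed from the $\tilde\xi_i$ of the shallow firms. Let $\mathcal E(q)$ be the event that the shallow firms satisfy three conditions:

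1. At least $\kappa_n$ lie below $q/(8m)$.
2. One in $[q/(8m),q/(4m)]$ has $u_i\le\eta/8$.
3. More than $16\tilde\Delta/\eta$ lie in $[q/(4m),q/(2m)]$.

Suppose that $\mathcal E(q)$ holds, no deep firm lies below $2q$, and $\max_ie_i\le\delta$. Define
$$T(x)=\eta\Big(\sum_k\frac{x(k)}{q(k)}-1\Big),\qquad\phi_i=(\hat g_i-T(x_i))_+.$$
Since $g$ is Lipschitz and $q\to0$, we have $\phi_i=0$ outside $[0,2q]$. Inside this box, $g\le\eta/2$ and $\hat g_i\le\eta$. If $\phi_i>0$, then $\hat g_i>-\eta$, and so $r_i\le\tilde\xi_i-\eta/2$.

Apply (4) with $G=\min(\hat g,T)$, and integrate over level sets in $[-\eta,\eta]$. This gives
$$0\le\sum_ir_i\phi_i\le2\eta\tilde\Delta-\frac\eta2\sum_i\phi_i.$$
If $\hat g(q/(4m))>-\eta/4$, then each firm in condition 3 has $\phi_i\ge\eta/4$, contradicting this inequality. Hence the firm in condition 2 has $\hat g_i\le-\eta/4$, and its residual is at least $\mu+\eta/8$. It is retained by condition 1. Therefore

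$$S_n(\kappa_n)\ge\mu+\eta/8.\tag{16}$$

To bound $P(\mathcal E(q))$, exponentially tilt the law of $\xi$ inside $[0,2q]$ so that its mean is $-2\eta$. The tilted process $\tilde P$ has relative entropy at most $C\eta^2N(q)$ with respect to the original one.

Under $\tilde P$, the $\tilde\xi_i$ are centered and sub-Gaussian. Lemma A.2 and the law of large numbers give $\tilde P(\mathcal E(q))\ge1/2$ once $K'/K$ is large and $N(q)$ exceeds a constant depending on $\eta$. The inequality
$$\mathrm{KL}(\tilde P\,\|\,P)\ge\tilde P(\mathcal E)\log\frac1{P(\mathcal E)}-\log2$$
then yields
$$P(\mathcal E(q))\ge\tfrac14\exp(-C\eta^2K'\nu_n).$$

If $m=1$, fix $\eta$ and then $K'$. The probability is bounded away from zero, and by (6) whp no deep firm lies below $2q$. Thus (16) has probability bounded away from zero.

If $m\ge2$, fix $K'$ and then $\eta$, so that the probability is at least $e^{-s/2}/4$. The events $\mathcal E(q)$ are independent along a row of at least $e^s/(4s^2)$ vectors, so whp one occurs. The first successful $q$ is independent of the deep firms. By (6), whp none of them lies below $2q$. Thus (16) holds whp along the subsequence. ∎

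Taking $\kappa_n=1$ completes the proof of Theorem 3.1(c). The corollary follows from Theorem 3.1, identity (3), and the convergence $e_i\to0$. Its assertion about expectations also uses $\hat\varepsilon_i\le0$. ∎
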